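# Truncation at the True Magnitudes: A Short Proof of the Convergence Rate of Independently Interpretable Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independently Interpretable Lasso (IILasso), due to Takada, Suzuki and Fujisawa, adds a quadratic form in the coefficient magnitudes to the $\ell_1$ penalty. Their main theorem bounds its squared estimation error by $16s\lambda^2/\phi_{\rm GRE}^2$. However, the quadratic form can be indefinite, and their proof needs a separate a priori estimate to control a second-order remainder. In this paper, we show that no remainder arises if the estimated magnitudes are truncated at the true ones. The theorem then follows from one chain of inequalities, as for Lasso, and holds over a wider range of parameters. The same observation shortens the analysis of local optima and removes one of its conditions.

## 1 Introduction

Lasso [7] is a standard estimator for sparse regression in high dimensions, and its error bound has a very short proof [1, 2]. One compares the objective at the estimate and at the truth. The resulting inequality (i) confines the error to a restricted set and (ii) bounds its prediction norm. A restricted eigenvalue condition then gives the rate.

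Takada, Suzuki and Fujisawa [5] introduced IILasso to keep correlated variables from entering a model together. They proved that it attains the rate $s\log p/n$ under a generalized restricted eigenvalue condition [5, Theorem 3], and we call this their main theorem. However, the Lasso argument does not apply directly, because their penalty need not be convex. They expand it around the truth, which leaves a term proportional to the squared $\ell_1$ error. They then derive a crude bound on that error and substitute it back.

In this paper, we replace these three steps by a two-line lemma. The penalty increases with each magnitude, so only the coordinates that shrink can lower it. The second-order term for those coordinates has a favorable sign and can be dropped. Our contributions are as follows:

- We prove the main theorem of [5] and its refined corollary with no remainder and no a priori estimate. The same conclusion holds for a range of $\alpha$ that is $8/3$ times as long.
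- We derive the error bound for sparse local optima from the same lemma, without an auxiliary estimator. One of the two restrictions on $\alpha$ disappears, and the constant $25$ becomes $25/4$.
- We show by examples that the deterministic part of the main proof is sharp, and that the sparsity hypothesis printed in [5, Theorem 4] must be replaced by the one its proof uses.

Section 2 presents the lemma and discusses earlier arguments. Section 3 states the theorems, numbered as in [5]. Section 4 gives the examples, and Section 5 concludes. The whole proof of the main theorem is Lemma 1 together with Appendix B.

**Notations.** For a vector $v$, the absolute value $|v|$, positive part $v_+$ and sign $\operatorname{sgn}(v)$ are taken entrywise, as are inequalities between vectors. The support of $v$ is $\operatorname{supp}(v)$. Index sets in subscripts select subvectors $v_S$, columns $X_S$ and submatrices $R_{ST}$. We write $\mathbf 1$ for the all-ones vector.

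## 2 Proposed Method

### 2.1 Truncation: A One-Sided Bound for the Regularizer

Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ is deterministic and its columns satisfy $\|X_j\|_2^2\le n$. The IILasso objective is
$$
L(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\Big(\|\beta\|_1+\frac\alpha2|\beta|^\top R|\beta|\Big),
$$
where $\lambda>0$, $\alpha\ge0$, and $R$ is symmetric with nonnegative entries. The choice preferred in [5] is $R_{jj}=0$ and $R_{jk}=r_{jk}/(1-r_{jk})$ for $j\ne k$, with $r_{jk}=|X_j^\top X_k|/n$. This matrix has trace zero, so it is indefinite unless it vanishes.

We need to know how far the penalty can fall below its value at the truth. For a positive semidefinite matrix $A$, convexity gives $b^\top Ab-x^\top Ax\le2b^\top A(b-x)$. For a matrix with nonnegative entries, the same bound holds with a positive part.

**Lemma 1.** *Let $A$ be symmetric with nonnegative entries. For all vectors $b,x\ge0$,*
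$$
b^\top Ab-x^\top Ax\le 2\,b^\top A(b-x)_+ .
$$

*Proof.* Put $u=(b-x)_+\ge0$. Since $x\ge\min(x,b)=b-u\ge0$,
$$
x^\top Ax\ \ge\ (b-u)^\top A(b-u)\ \ge\ b^\top Ab-2b^\top Au. \qquad\square
$$

### 2.2 Optimality Conditions

This subsection is not needed for the main theorem. Given $\beta$, put $g=\frac1nX^\top(y-X\beta)$ and $w=\mathbf 1+\alpha R|\beta|$. As in [5], $\beta$ is a *critical point* if
$$
|g_j|\le\lambda w_j\quad\text{and}\quad g_j\beta_j=\lambda w_j|\beta_j|\qquad(j=1,\dots,p).\tag{1}
$$
Every local minimizer is critical. Indeed, if $\beta_j\neq0$, the $j$-th partial derivative of $L$ is $\lambda w_j\operatorname{sgn}(\beta_j)-g_j$ and must vanish. If $\beta_j=0$, the derivatives in the two directions along that coordinate are $\lambda w_j\mp g_j$ and must be nonnegative.

### 2.3 Related Work

Earlier arguments fall into two groups: 1) comparison of objective values and 2) use of first-order conditions.

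The first group contains the Lasso analysis of [1, 2], whose outline we keep. Hebiri and van de Geer [3] add a positive semidefinite quadratic penalty and treat its gradient at the truth as extra noise. Lemma 1 permits a similar treatment without semidefiniteness. For a single product, the lemma is the Weierstrass inequality $(1-u)(1-v)\ge1-u-v$ combined with monotonicity, so what we contribute is its use here.

The closest work is [5] itself, from which we take the restricted set and the splitting of $R$ into blocks. With $S=\operatorname{supp}(\beta^*)$, $\Delta=\hat\beta-\beta^*$ and $R_{jk}\le D$ on $S\times S$, that proof uses
$$
|\beta_S^*|^\top R_{SS}|\beta_S^*|-|\hat\beta_S|^\top R_{SS}|\hat\beta_S|
\le2\big\|R_{SS}|\beta_S^*|\big\|_\infty\|\Delta_S\|_1+D\|\Delta_S\|_1^2 .
$$
By Lemma 1, this holds without the last term, so all the work spent on that term can be omitted. IILasso was later extended to generalized linear models [6]. We treat only the linear model and have not compared our argument with the proofs in [6]. We know of no earlier proof that avoids the remainder.

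In the second group, Loh and Wainwright [4] test stationarity in the direction of the truth, and we borrow this step for Theorem 4. Their results require the restricted curvature of the loss to dominate the nonconvexity of the penalty. The local analysis in [5] has a condition of the same kind, and it moves toward the least squares estimator on the true support. With Lemma 1, we need neither that condition nor that estimator.

## 3 Theoretical Results

We consider sign recovery, the convergence rate and local optima in turn. Throughout, $S=\operatorname{supp}(\beta^*)$ and $s=|S|$.

### 3.1 Sign Recovery

We record this result of [5] so that all three of its theorems are covered.

**Theorem 2.** *Put $Z=\operatorname{Diag}(\operatorname{sgn}(\beta_S^*))$ and*
$$
U=\tfrac1nX_S^\top X_S+\lambda\alpha ZR_{SS}Z,\qquad
V=\lambda Z\mathbf 1+\lambda\alpha ZR_{SS}Z\beta_S^*-\tfrac1nX_S^\top\epsilon .
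$$
*If $U$ is invertible, a critical point with the signs of $\beta^*$ exists exactly when*
$$
\operatorname{sgn}(\beta_S^*-U^{-1}V)=\operatorname{sgn}(\beta_S^*),\tag{2}
$$
$$
\big|\tfrac1nX_{S^c}^\top(X_SU^{-1}V+\epsilon)\big|\le\lambda\big(\mathbf 1+\alpha R_{S^cS}|\beta_S^*-U^{-1}V|\big).\tag{3}
$$

Appendix A contains the proof. It condenses the argument of [5], which follows [8], and involves no new idea.

### 3.2 Convergence Rate

The following assumption and definition are those of [5].

**Assumption 1.** The $\epsilon_i$ are i.i.d., and for some $\sigma>0$ we have $\mathrm E[e^{t\epsilon_i}]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

Denote the part of $|\beta|^\top R|\beta|$ outside the block $S\times S$ by
$$
W(\beta)=|\beta_{S^c}|^\top R_{S^cS^c}|\beta_{S^c}|+2|\beta_{S^c}|^\top R_{S^cS}|\beta_S|\ \ge0 .
$$

**Definition 1 (generalized restricted eigenvalue).** For $C,C'>0$, let
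$$
\mathcal B(S,C,C')=\Big\{v\in\mathbb R^p:\ \|v_{S^c}\|_1+\frac{C'\alpha}2W(\beta^*+v)\le C\|v_S\|_1\Big\}.
$$
Condition $\mathrm{GRE}(S,C,C')$ means that
$$
\phi_{\rm GRE}:=\inf_{0\ne v\in\mathcal B(S,C,C')}\frac{\|Xv\|_2^2}{n\|v\|_2^2}>0 .
$$

Fix $0<\delta<1$ and set
$$
\gamma_n=\sigma\sqrt{\frac{2\log(2p/\delta)}n},\qquad \kappa=\alpha\big\|R_{SS}|\beta_S^*|\big\|_\infty .
$$

**Theorem 3 (main theorem).** *Let Assumption 1 hold, let $\lambda\ge3\gamma_n$, and let $\mathrm{GRE}(S,C,\frac32)$ hold for some $C\ge2+\frac32\kappa$. With probability at least $1-\delta$, every $\hat\beta$ with $L(\hat\beta)\le L(\beta^*)$ satisfies*
$$
\|\hat\beta-\beta^*\|_2^2\le\Big(\frac{4C}3\Big)^2\frac{s\lambda^2}{\phi_{\rm GRE}^2}.\tag{4}
$$

Appendix B contains the proof. Both statements in [5] follow by choosing $C$. Suppose $R_{jk}\le D$ for $j,k\in S$, and put $\tau=\alpha D\|\beta_S^*\|_1$, so that $\kappa\le\tau$.

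- **Theorem 3 of [5]** assumes $\tau\le\frac14$ and $\mathrm{GRE}(S,3,\frac32)$. The choice $C=3$ is allowed even for $\tau\le\frac23$, and (4) becomes its conclusion
$$
\|\hat\beta-\beta^*\|_2^2\le\frac{16s\lambda^2}{\phi_{\rm GRE}^2}.
$$
- **Corollary C.1 of [5]** allows any $\tau$ and takes $C=2+\frac{15}4\tau+\frac9{16}\tau^2$. This choice is allowed too, and $\frac43C=\frac83+5\tau+\frac34\tau^2$ is exactly the constant of that corollary. The smallest allowed $C$ improves it to $\frac83+2\kappa$ under a weaker eigenvalue condition.

### 3.3 Local Optimality

A local minimizer need not satisfy $L(\beta)\le L(\beta^*)$. For such points, [5] uses sparse eigenvalues.

**Assumption 2.** There are $\phi>0$, $\bar D\ge0$ and $q_n$ such that every $T\supseteq S$ with $|T\setminus S|\le q_n$ satisfies
$$
\tfrac1nX_T^\top X_T\succ\phi I\qquad\text{and}\qquad R_{TT}\preceq\bar DI .
$$

Since $|u^\top R_{TT}u|\le|u|^\top R_{TT}|u|\le\bar D\|u\|_2^2$, the operator norm of $R_{TT}$ is then at most $\bar D$.

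**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\lambda\ge\gamma_n$. With probability at least $1-\delta$, every critical point $\tilde\beta$ with $|\operatorname{supp}(\tilde\beta)\setminus S|\le q_n$ satisfies*
$$
\|\tilde\beta-\beta^*\|_2\le\frac\lambda\phi\big(2\sqrt s+\alpha\bar D\|\beta^*\|_2\big).
$$

Appendix C contains the proof. If $\alpha\le\sqrt s/(2\bar D\|\beta^*\|_2)$, the squared error is at most $25s\lambda^2/(4\phi^2)$. Theorem 4 of [5] also requires $\alpha<\phi/(2\bar D\lambda)$ and gives $25s\lambda^2/\phi^2$.

The sparsity hypothesis is printed in [5] as $|\operatorname{supp}(\tilde\beta)|\le s+q_n$. The proof there applies Assumption 2 to $S\cup\operatorname{supp}(\tilde\beta)$, which requires the hypothesis stated above. Section 4.2 shows that the printed version is false. This issue does not affect the main theorem.

## 4 Examples

### 4.1 Orthogonal Design

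Take $p=s$, $X^\top X=nI$, $R=\mathbf 1\mathbf 1^\top$, $\beta^*=m\mathbf 1$ with $m>0$, and $\epsilon=-\frac\lambda3X\mathbf 1$. Then $\phi_{\rm GRE}=1$, $\kappa=\alpha sm$ and $\|X^\top\epsilon/n\|_\infty=\lambda/3$. For $0<h<m$,
$$
L(\beta^*-h\mathbf 1)-L(\beta^*)=\frac{sh}2\Big[h\Big(1+\frac{\lambda\kappa}m\Big)-\Big(\frac83+2\kappa\Big)\lambda\Big].
$$
Fix $\kappa$ by setting $\alpha=\kappa/(sm)$, and choose $h$ to make the bracket zero. As $m\to\infty$, the error $h\sqrt s$ tends to $(\frac83+2\kappa)\lambda\sqrt s$. Hence no argument that uses only $L(\hat\beta)\le L(\beta^*)$ and $\|X^\top\epsilon/n\|_\infty\le\lambda/3$ can improve the constant $\frac83+2\kappa$.

### 4.2 Correlated Design

Let $a,u,v\in\mathbb R^n$ be centered and orthogonal, each with squared norm $n/2$. Take
$$
X=[a+u,\ a-u,\ a+v,\ a-v],\qquad \beta^*=20\lambda\,(1,1,0,0)^\top,\qquad\epsilon=0 .
$$
Assumption 1 holds for every $\sigma>0$, so we may arrange $\gamma_n<\lambda$. The preferred matrix $R$ of Section 2.1 equals $1$ between $\{1,2\}$ and $\{3,4\}$, and $0$ elsewhere. The normalized Gram matrix of any three columns has eigenvalues $1$ and $1\pm1/\sqrt2$. Thus Assumption 2 holds with $q_n=1$, $\phi=1/4$ and $\bar D=\sqrt2$.

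At $\tilde\beta=19\lambda\,(0,0,1,1)^\top$, the residual is $2\lambda a$, so $g=\lambda\mathbf 1$ and $\tilde\beta$ solves Lasso. Its quadratic penalty is zero, so it also minimizes $L$ globally for every $\alpha\ge0$. Its support has size $2\le s+q_n$, yet
$$
\|\tilde\beta-\beta^*\|_2^2=1522\lambda^2>800\lambda^2=25s\lambda^2/\phi^2 .
$$

## 5 Conclusion

We proved the convergence rate of IILasso by adding one elementary inequality to the usual proof for Lasso. Nonnegativity of the entries of $R$ takes the place of convexity, so there is no remainder to estimate. The same inequality controls sparse critical points, however nonconvex the objective is.

## A Proof of Theorem 2

Let $\beta=\beta^*+\Delta$ have the signs of $\beta^*$. Then $\Delta_{S^c}=0$, $|\beta_S|=Z\beta_S$ and $g=\frac1nX^\top(\epsilon-X_S\Delta_S)$. On $S$, condition (1) reads $g_S=\lambda Zw_S$, which is $U\Delta_S+V=0$. So the only candidate is $\beta_S=\beta_S^*-U^{-1}V$ with $\beta_{S^c}=0$. It has the required signs exactly when (2) holds, and in that case condition (1) on $S^c$ is (3). $\square$

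## B Proof of Theorem 3

Independence and $\|X_j\|_2^2\le n$ give $\mathrm E[e^{tX_j^\top\epsilon/n}]\le e^{\sigma^2t^2/(2n)}$. By the Chernoff and union bounds, the event
$$
\|X^\top\epsilon/n\|_\infty\le\gamma_n\tag{B.1}
$$
fails with probability at most $2pe^{-n\gamma_n^2/(2\sigma^2)}=\delta$. We work on this event.

Put $\Delta=\hat\beta-\beta^*$, $b=|\beta_S^*|$ and $x=|\hat\beta_S|$, so that $(b-x)_+\le|\Delta_S|$. Writing out $L(\hat\beta)\le L(\beta^*)$ and dividing by $\lambda$, we get
$$
\begin{aligned}
\frac{\|X\Delta\|_2^2}{2n\lambda}+\|\Delta_{S^c}\|_1+\frac\alpha2W(\hat\beta)
&\le\frac{\epsilon^\top X\Delta}{n\lambda}+\big(\|b\|_1-\|x\|_1\big)+\frac\alpha2\big(b^\top R_{SS}b-x^\top R_{SS}x\big)\\
&\le\frac13\|\Delta\|_1+\|\Delta_S\|_1+\kappa\|\Delta_S\|_1 .
\end{aligned}
$$
The three terms are bounded by (B.1), the triangle inequality and Lemma 1, respectively. Subtract $\frac13\|\Delta_{S^c}\|_1$, multiply by $\frac32$ and use $2+\frac32\kappa\le C$:
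$$
\frac{3\|X\Delta\|_2^2}{4n\lambda}+\Big(\|\Delta_{S^c}\|_1+\frac{3\alpha}4W(\hat\beta)\Big)\le C\|\Delta_S\|_1 .
$$
Dropping the first term shows that $\Delta\in\mathcal B(S,C,\frac32)$. Dropping the second then gives
$$
\phi_{\rm GRE}\|\Delta\|_2^2\le\frac1n\|X\Delta\|_2^2\le\frac{4C}3\lambda\|\Delta_S\|_1\le\frac{4C}3\lambda\sqrt s\,\|\Delta\|_2 ,
$$
which proves (4). $\square$

## C Proof of Theorem 4

We again work on the event (B.1). Put $\Delta=\tilde\beta-\beta^*$, $b=|\beta^*|$ and $x=|\tilde\beta|$. Lemma 1 gives
$$
x^\top R(b-x)=b^\top R(x-b)+\big(b^\top Rb-x^\top Rx\big)\le b^\top R\big(x-b+2(b-x)_+\big)\le b^\top R|\Delta|,\tag{C.1}
$$
because $x-b+2(b-x)_+=|x-b|\le|\Delta|$.

At $\tilde\beta$ we have $g=\frac1nX^\top(\epsilon-X\Delta)$ and $w=\mathbf 1+\alpha Rx$, and (1) gives $g^\top(\beta^*-\tilde\beta)\le\lambda w^\top(b-x)$. Both $b$ and $\Delta$ are supported in $T=S\cup\operatorname{supp}(\tilde\beta)$, to which Assumption 2 applies. Therefore
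$$
\begin{aligned}
\phi\|\Delta\|_2^2\le\tfrac1n\|X\Delta\|_2^2
&=\tfrac1n\epsilon^\top X\Delta+g^\top(\beta^*-\tilde\beta)\\
&\le\lambda\big(\|\Delta\|_1+\|b\|_1-\|x\|_1\big)+\lambda\alpha\,x^\top R(b-x)\\
&\le2\lambda\|\Delta_S\|_1+\lambda\alpha\,b^\top R|\Delta|\\
&\le\lambda\big(2\sqrt s+\alpha\bar D\|\beta^*\|_2\big)\|\Delta\|_2 .
\end{aligned}
$$
The third line uses (C.1) and the cancellation of the $\ell_1$ terms on $S^c$. Dividing by $\phi\|\Delta\|_2$ when $\Delta\ne0$ finishes the proof. $\square$
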